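# On Learning versus Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadhan (COLT 2017) showed that PAC learning a class $\mathcal P$ is equivalent to refuting systems of equations from its dual class $\mathcal P^*$ with random right-hand sides ("RRHS-refutation"). For DNF formulas he removed the dual: DNF is learnable if and only if DNF itself is RRHS-refutable. We ask how far this second equivalence extends.

We construct an oracle relative to which it holds for *every* polynomial-time evaluable class, even though one-way functions and public-key encryption with negligible decryption error exist. Hence no relativizing argument derives a counterexample from these assumptions. The restriction is sharp, since encryption with zero decryption error does give a counterexample. The main step is an unconditional theorem about matrices of shallow decision trees: if the row class can be refuted with few equations and queries under every assignment to the variables, then so can the column class.

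For classes defined by a promise, the picture is reversed. Circuits with at most one satisfying assignment are learnable from a single example, and we show that they are RRHS-refutable if and only if every polynomial-time evaluable class is learnable.

## 1. Introduction

Daniely, Linial, and Shalev-Shwartz (2014) and Daniely and Shalev-Shwartz (2016) derived hardness of learning from hardness of refuting constraint satisfaction problems. Vadhan (2017) turned their method into a characterization: a class $\mathcal P$ is PAC learnable exactly when its dual $\mathcal P^*$, in which concepts and examples trade places, is RRHS-refutable. Agnostic counterparts are due to Kothari and Livni (2018) and Li, Ren, and Zhong (2026); see also the survey of Goldberg, Nanashima, and Oliveira (2026). Vadhan further showed that DNF and its dual reduce to each other, so learning DNF is equivalent to refuting DNF.

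We study the *duality principle*, the assertion that this last equivalence holds for every class with a polynomial-time evaluation function. Equivalently, the principle says that efficient learnability is closed under taking duals. It is a computational analogue of the fact that finite VC dimension is closed under duals (Assouad, 1983).

The principle is true if every such class is learnable, so disproving it requires a hardness assumption. Injective one-way functions suffice, by a short argument (Proposition 14), and we therefore expect the principle to be false. One might expect any pseudorandom function to suffice as well, since pseudorandom functions are the standard source of unlearnable classes (Valiant, 1984).

Our main result (Theorem 13) shows that no relativizing argument achieves this. There is an oracle relative to which the duality principle holds, while pseudorandom functions and public-key encryption with negligible decryption error exist. Security is against polynomial-size circuits at all sufficiently large input lengths. The oracle includes a PSPACE-complete problem, so the result concerns general constructions and gives no algorithm for any unrelativized class.

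The reason is a symmetry in query complexity (Theorem 5). Consider a matrix whose entries are shallow decision trees over a common oracle. If its rows are learnable for every oracle, then so are its columns, with polynomially many examples and queries. The column learner never runs the row learner. The mere existence of the row learner forbids a sunflower-like configuration of certificates, and this limits the labelings that columns can produce. The argument needs correctness only for oracles close to the true one. We can therefore enforce the duality principle by making sparse changes to *any* oracle and adding a helper that sees only its short strings (Theorem 10). Cryptography that tolerates rare errors survives these changes.

We also settle the case in which the descriptions of concepts may be restricted by a promise. There the principle holds only if all efficient classes are learnable, and a single class of point functions witnesses this (Theorem 11).

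The closest earlier work we know is that of Mahmoody and Pass (2012), who used partially fixed random oracles to rule out black-box constructions of non-interactive commitments from one-way functions. That closes the route to a counterexample taken in Proposition 14, whereas our theorem covers every efficient class. Xiao (2009) gave an oracle separating hardness of learning from auxiliary-input one-way functions. Our certificate-querying procedure follows Blum and Impagliazzo (1987), and our use of disjoint modifications follows the block sensitivity argument of Nisan (1991). Other borrowed ideas are credited where they appear.

## 2. Refutation vs. Dual Refutation

We use the notation of Vadhan (2017). A family of functions $\mathrm{Eval}:\{0,1\}^s\times\{0,1\}^t\to\{0,1\}$, for $s,t\in\mathbb N$, defines classes $\mathcal P=\{p_x\}$ and $\mathcal Q=\{q_y\}$ by
$$p_x(y)=q_y(x)=\mathrm{Eval}(x,y).$$
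Each is the dual of the other. We call them *efficient* if Eval is computable in polynomial time. Every string is a legal index, except in Section 4. Algorithms receive $s$ and $t$ in unary, and $\log$ is to base 2.

**Definition 1** *$\mathcal P$ is* PAC learnable *if there are a polynomial $m(s,t)$ and a probabilistic polynomial-time algorithm with the following property. For every $x$ and every distribution $\mathcal D$ on $\{0,1\}^t$, given $m$ independent examples from $\mathcal D$ labelled by $p_x$ and a fresh $y\leftarrow\mathcal D$, it outputs $p_x(y)$ with probability at least $2/3$.*

**Definition 2** *$\mathcal Q$ is* RRHS-refutable *if there are a polynomial $k(s,t)$ and a probabilistic polynomial-time algorithm that takes a system $q_{y_1}(x)=b_1,\dots,q_{y_k}(x)=b_k$ in the unknown $x$ and satisfies:*

1. *(Soundness) On every satisfiable system, it outputs "unsat" with probability at most $1/3$.*
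2. *(Completeness) For all $y_1,\dots,y_k$, it outputs "unsat" with probability at least $2/3$ over its coins and uniform $b\in\{0,1\}^k$.*

**Theorem 3 (Vadhan (2017, Theorem 5))** *$\mathcal P$ is PAC learnable if and only if $\mathcal P^*$ is RRHS-refutable.*

Both directions use the given algorithm only as a subroutine, so the theorem holds relative to every oracle.

**Definition 4** *The* duality principle *is the statement that every efficient PAC learnable class is RRHS-refutable.*

By Theorem 3, applied to a class and to its dual, the principle makes learnability of $\mathcal P$, learnability of $\mathcal P^*$, and refutability of either class all equivalent. To establish it, we must pass from a refuter for systems in the unknown $x$ to a refuter for systems in the unknown $y$.

We first do this in a query model. Fix $s,t$ and a finite set $V$ of Boolean variables. For each pair $(x,y)$, let $T_{x,y}$ be a decision tree over $V$ of depth at most $d$ that reads no variable twice on a path. Each $z\in\{0,1\}^V$ gives dual classes $\mathcal P^z,\mathcal Q^z$ through $\mathrm{Eval}^z(x,y)=T_{x,y}(z)$. Algorithms know the trees and have query access to $z$.

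**Theorem 5** *Let $k,q,d$ be positive integers and set $n=12kq\,(t+65kd^2)$. There is a deterministic algorithm $\mathcal B^*$ that takes a system $p^z_{x_1}(y)=b_1,\dots,p^z_{x_n}(y)=b_n$, makes at most $4kd^2n^2$ queries to $z$, and has these properties for every $z$:*

1. *It never outputs "unsat" on a satisfiable system.*
2. *Suppose some randomized $q$-query algorithm $\mathcal B$ is a sound and complete $k$-equation refuter for $\mathcal Q^{z'}$, for every $z'$ within Hamming distance $2kdn$ of $z$. Then for all $x_1,\dots,x_n$, the algorithm $\mathcal B^*$ outputs "unsat" on at least $7/8$ of the right-hand sides.*

Fix $x_1,\dots,x_n$, and put $\varepsilon=1/(2k)$ and $\delta=1/(12q)$. Note that $\delta n$ is an integer. A *$b$-certificate for $(i,y)$* is the partial assignment read along a path of $T_{x_i,y}$ from the root to a leaf with output $b$. The following notion is a relative of the sunflowers of Erdős and Rado (1960).

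**Definition 6** *A* flower *$F$ consists of an index $y$, a set $R\subseteq[n]$ with $|R|\ge(1-\varepsilon)n$, and a $b$-certificate $c_{i,b}$ for $(i,y)$ for each $i\in R$ and $b\in\{0,1\}$, subject to one condition. Let $V_i$ be the set of variables in $c_{i,0}$ or $c_{i,1}$, and call a variable a* core variable *if it lies in more than $\delta n$ of the sets $V_i$. Then all certificates of $F$ that mention a given core variable must assign it the same value.*

*We write $V(F)=\bigcup_{i\in R}V_i$. The flower* fits *a partial assignment $\rho$ if each of its certificates is consistent with $\rho$.*

We have $|V(F)|\le 2dn$. The certificates $c_{i,0}$ and $c_{i,1}$ disagree on the variable at which their paths part. So if $F$ fits $\rho$, then $V(F)\setminus\mathrm{dom}\,\rho$ is nonempty.

The first lemma says that a refuter for $\mathcal Q$ forbids many disjoint flowers.

**Lemma 7** *Assume the hypothesis of Theorem 5(2), and let $\rho$ be consistent with $z$. There are no flowers $F_1,\dots,F_k$ that fit $\rho$ and whose sets $V(F_j)\setminus\mathrm{dom}\,\rho$ are pairwise disjoint.*

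**Proof** Suppose there are. Write $y_j$, $R_j$, $c^j_{i,b}$ and $V^j_i$ for the data of $F_j$. The set $R=\bigcap_jR_j$ has size at least $(1-k\varepsilon)n=n/2$. Different flowers share variables only inside $\mathrm{dom}\,\rho$, where all their certificates agree with $z$. Hence the following assignments are well defined.

- Obtain $z_0$ from $z$ by giving each core variable of each flower the value prescribed by that flower.
- For $i\in R$ and $b\in\{0,1\}^k$, obtain $z_{i,b}$ by overwriting $z_0$ with $c^1_{i,b_1},\dots,c^k_{i,b_k}$.

They differ from $z$ only on $\bigcup_jV(F_j)$, which has at most $2kdn$ elements. So $\mathcal B$ is sound and complete under each of them.

Let $\Sigma_b$ be the system $q_{y_1}(x)=b_1,\dots,q_{y_k}(x)=b_k$. Under $z_{i,b}$ it is satisfied by $x_i$. Let $W_i$ be the set of variables that, for some $j$, lie in $V^j_i\setminus\mathrm{dom}\,\rho$ and are not core variables of $F_j$. Then $z_{i,b}$ agrees with $z_0$ outside $W_i$. A variable outside $\mathrm{dom}\,\rho$ belongs to at most one flower, so it lies in $W_i$ for at most $\delta n$ values of $i$.

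Run $\mathcal B$ on $\Sigma_b$ under $z_0$, with $b$ uniform. By completeness it outputs "unsat" with probability at least $2/3$. For an independent uniform $i\in R$, this run queries a variable of $W_i$ with probability at most
$$q\cdot\frac{\delta n}{n/2}=\frac16 .$$
Otherwise the run is the same under $z_{i,b}$. Thus for some $i$ and $b$, the algorithm outputs "unsat" on $\Sigma_b$ under $z_{i,b}$ with probability at least $1/2$. This contradicts soundness. ■

The second lemma says that without flowers, few right-hand sides are possible, however the unread variables are set.

**Lemma 8** *If no flower fits $\rho$, then there are at most $2^n/8$ vectors of the form $(T_{x_1,y}(z'),\dots,T_{x_n,y}(z'))$ with $y\in\{0,1\}^t$ and $z'$ extending $\rho$.*

**Proof** Fix $y$, and let $\sigma$ be a partial assignment extending $\rho$. Call $i$ *open* if $(i,y)$ has both a 0-certificate and a 1-certificate consistent with $\sigma$. If $i$ is not open, then $T_{x_i,y}$ is constant on the extensions of $\sigma$.

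For open $i$, let $w_{i,b}(\sigma)$ be the largest number of variables outside $\mathrm{dom}\,\sigma$ in a $b$-certificate consistent with $\sigma$. This number is between $1$ and $d$. Set
$$\Phi(\sigma)=\sum_{i\text{ open}}\big(w_{i,0}(\sigma)+w_{i,1}(\sigma)\big)\le 2dn .$$
Extending $\sigma$ never increases the contribution of any index.

We claim that if at least $(1-\varepsilon/2)n$ indices are open, then there is a set $S$ of at most $2d/\delta$ unassigned variables such that every assignment to $S$ lowers $\Phi$ by at least $\varepsilon n/2$.

To prove the claim, go through the open indices in order, selecting pairs of certificates. Call a variable outside $\mathrm{dom}\,\sigma$ *saturated* once it occurs in $\delta n$ selected pairs. At index $i$, select a 0-certificate and a 1-certificate that are consistent with $\sigma$ and avoid the currently saturated variables. If there is no such pair, skip $i$. Let $S$ be the final set of saturated variables. Counting occurrences gives $|S|\cdot\delta n\le2dn$.

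Any variable in more than $\delta n$ selected pairs lies in $\mathrm{dom}\,\sigma$, so the selected certificates agree on it. If $(1-\varepsilon)n$ or more pairs were selected, they would therefore form a flower that fits $\rho$. Hence more than $\varepsilon n/2$ open indices were skipped.

For each skipped $i$ there is a bit $b$ such that every $b$-certificate consistent with $\sigma$ meets $S$. Once $S$ is assigned, either $i$ is no longer open or $w_{i,b}$ has decreased. In both cases the contribution of $i$ falls by at least one, which proves the claim.

Now build a decision tree that starts from $\rho$ and keeps reading the set $S$ given by the claim, until fewer than $(1-\varepsilon/2)n$ indices are open. It reads at most $4d/\varepsilon$ sets, so its depth is at most
$$\frac{4d}{\varepsilon}\cdot\frac{2d}{\delta}=192kqd^2 .$$
Each leaf accounts for at most $2^{(1-\varepsilon/2)n}$ vectors. Summing over the leaves and over $y$, the number of vectors is at most $2^{\,n+t+192kqd^2-n/(4k)}$. Finally,
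$$\frac n{4k}=3qt+195kqd^2\ge t+192kqd^2+3 . \qquad ■$$

**Proof of Theorem 5** The algorithm $\mathcal B^*$ records the values it has read in a partial assignment $\rho$, initially empty.

(a) Repeat the following $2dn$ times. Choose flowers that fit $\rho$ one at a time, each disjoint outside $\mathrm{dom}\,\rho$ from those already chosen in this round. Stop when no further flower exists or $k$ have been chosen. Then query all variables of the chosen flowers.

(b) Output "unsat" if there is no $y$ and no extension $z'$ of $\rho$ with $T_{x_i,y}(z')=b_i$ for all $i$.

There are at most $2dn\cdot k\cdot2dn$ queries. Property 1 holds because $z$ extends $\rho$.

Now assume the hypothesis of property 2. By Lemma 7, every round stops with fewer than $k$ flowers, so its collection is maximal. Suppose a flower $F$ fits the final $\rho$. Then it fits every earlier $\rho$, and by maximality each round queries a new variable of $V(F)$. After $2dn$ rounds we have $V(F)\subseteq\mathrm{dom}\,\rho$, which is impossible for a flower that fits $\rho$. So no flower fits the final $\rho$.

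Step (a) does not look at the right-hand side. Hence Lemma 8 gives property 2. ■

We will need one more feature of $\mathcal B^*$. Apart from polynomial-time bookkeeping, it only searches for flowers in step (a), and for an index $y$ with $n$ certificates consistent with $\rho$ and with each other in step (b). Each witness consists of $y$ and at most $2n$ paths, and is checked by walking down the trees. This gives the following.

**Corollary 9** *Let* Eval *and $\mathcal A$ be polynomial-time oracle machines such that $\mathcal A^O$ PAC learns $\mathcal P^O$ for every oracle $O$. Then a single polynomial-time machine with access to $O$ and to unrelativized SAT PAC learns $(\mathcal P^O)^*$ for every $O$.*

**Proof** Theorem 3 gives a refuter for $(\mathcal P^O)^*$ that is correct for every $O$. Apply Theorem 5, taking the oracle bits as variables and the computation of $\mathrm{Eval}(x,y)$ as $T_{x,y}$. The searches of $\mathcal B^*$ are NP searches, so $\mathcal P^O$ is refutable in polynomial time with $O$ and SAT. Apply Theorem 3 again. ■

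## 3. Patching an Oracle

A learner that works for one oracle need not work for the oracles near it. We now modify a given oracle so that every learner either fails outright or has the robustness required by Theorem 5.

The modifications must not reveal cryptographic secrets. Polynomially many changes are harmless when made to long strings, but they could destroy a short table. We therefore let algorithms search the short strings exhaustively, and treat only the long strings as variables.

Put $\lambda(N)=\lfloor2^{\sqrt{\log N}}\rfloor$. This function is nondecreasing and unbounded, and satisfies $\lambda(N)\le N$ and $\lambda(N)=N^{o(1)}$. For $O:\{0,1\}^*\to\{0,1\}$, let $O_{\le L}$ agree with $O$ on strings of length at most $L$ and be zero elsewhere.

The *helper* for $O$ reads a query $w$ as a deterministic oracle machine, an input, and padding. It reports whether that machine accepts that input within space $|w|$ when given the oracle $O_{\le\lambda(|w|)}$. Write $\widehat O$ for $O$ together with its helper. Two facts are immediate.

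- **(H1)** The answers to helper queries of length at most $N$ depend only on $O_{\le\lambda(N)}$, and can be computed from it in space $\mathrm{poly}(N)$.
- **(H2)** Any $\mathrm{poly}(N)$-space computation with $\mathrm{poly}(N)$ input and output bits that reads only $O_{\le\lambda(N)}$ can be carried out in time $\mathrm{poly}(N)$ relative to $\widehat O$. Use one padded helper query per output bit.

Let $u(\ell)=\lceil\ell^{\,8\log\ell}\rceil$.

**Theorem 10** *For every oracle $O_0$ there is an oracle $O$ such that:*

1. *For every $\ell\ge1$, the oracles $O$ and $O_0$ differ on at most $\ell\cdot u(\ell)$ strings of length $\ell$.*
2. *The duality principle holds relative to $\widehat O$. Moreover, the refuters it provides are deterministic and never output "unsat" on a satisfiable system.*

**Proof** Enumerate, as $e=1,2,\dots$, all tuples consisting of a deterministic oracle machine Eval, a probabilistic oracle machine $\mathcal B$, a polynomial $k(s,t)$, and a positive integer $c$. On size parameters $s,t$, both machines are stopped after $N=(s+t+2)^c$ steps, with a default output.

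The tuple *fails* for an oracle $O'$ at $(s,t)$ if, relative to $\widehat{O'}$, the machine $\mathcal B$ violates soundness or completeness as a $k$-equation refuter for the class $\mathcal Q$ defined by Eval. By (H1), this depends only on $O'_{\le N}$.

*Construction.* We define oracles $O_e$ and lengths $L_e$, starting from $O_0$ and $L_0=1$. Each $O_e$ agrees with $O_0$ above length $L_e$, and $L_e\ge e+1$. Call $O'$ *$e$-admissible* if:

- it agrees with $O_{e-1}$ up to length $L_{e-1}$, and
- at each length $\ell>L_{e-1}$, it differs from $O_0$ on at most $(\ell-e)\,u(\ell)$ strings.

The allowance decreases with $e$, so each stage may change more than any later stage can.

Suppose tuple $e$ fails for some $e$-admissible $O'$ at some $(s,t)$. Then set $L_e=\max(L_{e-1}+1,N)$, and let $O_e$ agree with $O'$ up to length $L_e$ and with $O_0$ above it. Otherwise set $L_e=L_{e-1}+1$ and $O_e=O_{e-1}$.

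Let $O$ be the limit. A length $\ell$ is changed only at the stage $e$ with $L_{e-1}<\ell\le L_e$, so property 1 holds.

*Correct refuters are robust.* Let $\mathcal P$ be efficient and learnable relative to $\widehat O$. By Theorem 3, its dual $\mathcal Q$ has a refuter. Choose a tuple $e$ describing the evaluation function and this refuter, with $c$ large enough that neither machine is cut off under $\widehat O$ and $k\le N$.

This tuple never fails for $O$. A failure found at stage $e$ would have persisted in $O$. Hence the tuple fails for no $e$-admissible oracle, and stage $e$ made no change.

Consequently, at each length $\ell>L_{e-1}$, the oracle $O$ differs from $O_0$ on at most $(\ell-e-1)\,u(\ell)$ strings. We conclude:

$(*)$ $\mathcal B$ remains sound and complete after any modification of $O$ that changes only lengths $\ell>L_{e-1}$, and at most $u(\ell)$ strings of each such length.

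*The dual refuter.* For all but finitely many $(s,t)$ we have $N\ge1584$ and $\lambda(N)\ge L_{e-1}$. The finitely many exceptions are handled by trying every $y$.

For the other sizes, let $V$ be the set of strings whose length lies in $(\lambda(N),N]$, and let $z$ be the restriction of $O$ to $V$. Hold $O_{\le\lambda(N)}$ fixed. By (H1), the computation of $\mathrm{Eval}(x,y)$ becomes a decision tree over $V$ of depth at most $d=N$. Likewise, $\mathcal B$ becomes an algorithm making at most $q=N$ queries to $z$.

Since $k,t\le N$, the parameters of Theorem 5 satisfy
$$n\le792N^5,\qquad 2kdn\le1584N^7\le N^8 .$$
Every length $\ell>\lambda(N)$ has $N<\ell^{\log\ell}$, and hence $N^8\le u(\ell)$. So $(*)$ covers every $z'$ within distance $2kdn$ of $z$. By Theorem 5, $\mathcal B^*$ is a deterministic refuter for $\mathcal P$ that never errs on a satisfiable system.

It remains to bound its running time. By (H1), a path in one of the trees can be followed in space $\mathrm{poly}(N)$ using only $O_{\le\lambda(N)}$. Each search of $\mathcal B^*$ can therefore be done by enumeration with the same resources. By (H2), it takes polynomial time relative to $\widehat O$. ■

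## 4. A Reduction to Unique Solutions

Theorem 10 concerns learners that must work for every index. A *promise class* is obtained from an efficient class by restricting the indices $x$ and $y$ to arbitrary sets. Learners and refuters then need to be correct only on legal indices.

Let *UNIQUE* be the promise class of Boolean circuits with at most one satisfying assignment. It is learnable from one example: predict 1 exactly when that example is positive and equals the challenge. If the satisfying assignment has probability $p$, the error is $p(1-p)\le1/4$. Refuting this class, however, is as hard as any learning problem.

**Theorem 11** *UNIQUE is RRHS-refutable if and only if every efficient class is PAC learnable. The same holds relative to every oracle, with circuits allowed oracle gates.*

We use the isolation lemma of Valiant and Vazirani (1986). It gives a polynomial-time sampler of circuits $h$ on $s$ bits such that, for every nonempty set of $s$-bit strings, exactly one member satisfies $h$ with probability at least $1/(8s)$.

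The assignment that we isolate will satisfy only most of the original equations. We repair this by combining equations in groups, an idea from Daniely and Shalev-Shwartz (2016) and Daniely (2016); see also Vadhan (2017, Proposition 14).

**Proof** If every efficient class is learnable, then by Theorem 3 the class of all circuits is RRHS-refutable, and so is *UNIQUE*.

Conversely, let $\mathcal B$ refute *UNIQUE*, and let Eval define efficient classes $\mathcal P,\mathcal Q$. By Theorem 3 it suffices to refute systems $q_{y_i}(x)=b_i$, $i\in[n]$. We may assume $s\ge1$. Set
$$a=10(s+5),\qquad R=40s,\qquad L=\lceil50\ln(100R)\rceil .$$

The circuits below depend on an odd group size $g$, and are padded to a common length $\mathrm{poly}(s,t,g)$. Let $k=\mathrm{poly}(s,t,g)$ be the number of equations that $\mathcal B$ uses at this length. Choose $g=O(\log(s+t+2))$ with $ke^{-g/4}\le1/15$. Put $m=a+RLkg$ and $n=50m^2$.

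The refuter draws all indices independently and uniformly from $[n]$, and proceeds as follows.

(a) Draw $a$ indices, and let $W(x)$ be the conjunction of the corresponding equations.

(b) Perform $R$ rounds. In each round, sample an isolating circuit $h$ and run $L$ trials. In a trial, for each $j\in[k]$, draw a uniform bit $c_j$ and fresh indices $i_1,\dots,i_g$, and form
$$C_j(x)=W(x)\wedge h(x)\wedge\operatorname*{Maj}_{v\in[g]}\Big(q_{y_{i_v}}(x)\oplus(b_{i_v}\oplus c_j)\Big).$$
Only the combined bits $b_{i_v}\oplus c_j$ are written into the majority part. The trial runs $\mathcal B$ on the system $C_1(x)=c_1,\dots,C_k(x)=c_k$.

(c) Output "unsat" if, in every round, more than half of the trials output "unsat".

*Soundness.* Suppose the input system is satisfiable, so that $W$ is too. Call $x$ *good* if it satisfies at least $9/10$ of the $n$ equations. The probability that some solution of $W$ is not good is at most $2^s(9/10)^a<0.01$. Except with probability $(1-1/(8s))^R<0.01$, there is a round in which $W\wedge h$ has a unique solution $x'$.

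Consider the first such round, and suppose $x'$ is good. All circuits $C_j$ of this round obey the promise. By Hoeffding's inequality, $C_j(x')\ne c_j$ has probability at most $e^{-2(0.4)^2g}\le e^{-g/4}$. So each trial independently outputs "unsat" with probability at most $1/3+1/15=2/5$. More than half do so with probability at most $e^{-L/50}\le0.01$. In total, our refuter outputs "unsat" with probability at most $0.03$.

*Completeness.* Let $b$ be uniform. The $m$ drawn indices are distinct except with probability $m^2/(2n)=0.01$. Given this, $W$ is unsatisfiable except with probability $2^{s-a}<0.01$. Condition on such indices, on such right-hand sides for step (a), and on the circuits $h$.

Every $C_j$ is now identically zero, so it obeys the promise. The bits $b_{i_v}\oplus c_j$ are uniform and independent of the $c_j$. Hence in each trial the right-hand side is uniform given the circuits. The trials use disjoint bits of $b$, so each independently outputs "unsat" with probability at least $2/3$. A round lacks a majority with probability at most $e^{-L/18}\le1/(100R)$. Our refuter therefore outputs "unsat" with probability at least $0.97$.

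Every step relativizes. ■

If every efficient class is learnable, then every promise class is both learnable and refutable, by restriction. So the duality principle for promise classes is *equivalent* to the learnability of all efficient classes.

## 5. Duality and Cryptographic Hardness

We now choose $O_0$ so that cryptography survives the changes made in Theorem 10. Independently for each $\kappa$, choose uniformly random permutations $G$ and $F_{pk}$ of $\{0,1\}^\kappa$, with one $F_{pk}$ for each $pk\in\{0,1\}^\kappa$. Put
$$D(sk,c)=F_{G(sk)}^{-1}(c).$$
The oracle $O_0$ stores the output bits of $G$, $F$ and $D$ at strings of length $4\kappa+3$, and is zero elsewhere.

Such trapdoor permutations are known to resist large circuits (Gennaro, Gertner, Katz, and Trevisan, 2005). We need a version that allows for the helper and for changes that depend on all of $O_0$. We prove it by the standard method of playing many instances in sequence (Impagliazzo, 2011; Chung, Guo, Liu, and Qian, 2020).

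Put $S=\lfloor2^{\kappa/4}\rfloor$. An *attack on $\kappa$* is an oracle circuit $C$ together with a finite set $Z$ of strings, such that:

- $C$ has at most $S$ gates, and the pair is described by at most $S$ bits;
- every helper gate of $C$ has an input length $N$ with $\lambda(N)\le\kappa$.

Let $O'$ be $O_0$ with its values on $Z$ flipped. The *success probability* of the attack is the probability, over uniform $pk$ and $c$, that $C^{\widehat{O'}}(pk,c)=F_{pk}^{-1}(c)$.

**Lemma 12** *With probability 1 over $O_0$, for all sufficiently large $\kappa$, every attack on $\kappa$ has success probability at most $36\cdot2^{-\kappa/2}$.*

**Proof** Fix $\kappa\ge6$, an attack, and the part of $O_0$ at lengths other than $4\kappa+3$. This fixes the helper on every query the attack can make. The attack is now a deterministic algorithm that makes at most $S$ queries to $G$, $F$ and $D$.

Let queries return whole values. Make the algorithm query $G(sk)$ before each query $D(sk,\cdot)$, and query $F_{pk}$ on its final output. It then makes at most $3S$ queries.

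Let $p$ be its success probability, as a function of the permutations. Then $\mathbb E[p^S]$ is the probability of solving $S$ independent challenges. Run them in sequence, sampling the permutations lazily, and condition on everything before a given challenge $(pk,c)$.

Call a key *touched* if it has been returned by $G$ or an entry of its permutation has been revealed. At most $3S^2$ keys are touched, so $pk$ is touched with probability at most $3S^2/2^\kappa$.

Suppose it is not. Then $D$ reveals no entry of $F_{pk}$ until $G$ returns $pk$. Success therefore requires either a new query to $G$ that returns $pk$, or a new forward query to $F_{pk}$ that returns $c$. Each query does this with conditional probability at most $1/(2^\kappa-3S^2)\le2/2^\kappa$.

The challenge is thus solved with conditional probability at most
$$\frac{3S^2+6S}{2^\kappa}\le9\cdot2^{-\kappa/2}.$$
Hence $\mathbb E[p^S]\le(9\cdot2^{-\kappa/2})^S$, and Markov's inequality gives $\Pr[p>36\cdot2^{-\kappa/2}]\le4^{-S}$.

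There are at most $2^{S+1}$ attacks, so some attack exceeds the bound with probability at most $2^{1-S}$. This is summable over $\kappa$, and the Borel–Cantelli lemma applies. ■

**Theorem 13** *There is an oracle relative to which both of the following hold.*

1. *Every efficient class is PAC learnable if and only if it is RRHS-refutable, and if and only if its dual is PAC learnable.*
2. *There are one-way functions, pseudorandom functions, and public-key encryption with negligible decryption error, all secure against polynomial-size oracle circuits. In particular, some efficient class is not PAC learnable.*

**Proof** Fix $O_0$ satisfying Lemma 12, obtain $O$ from Theorem 10, and use the oracle $\widehat O$. Part 1 follows from Theorems 10 and 3.

Let $C$ be a circuit of size at most $\kappa^a$, for a constant $a$. Let $Z$ be the set of strings of length at most $\kappa^a$ on which $O$ and $O_0$ differ. The pair $(C,Z)$ has a description of $2^{O(\log^2\kappa)}$ bits, and $\lambda(\kappa^a)\le\kappa$ for large $\kappa$. So it is an attack on $\kappa$, and it behaves exactly like $C^{\widehat O}$. By Lemma 12, $C^{\widehat O}$ computes $F_{pk}^{-1}(c)$ with negligible probability.

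Let $\tilde G,\tilde F,\tilde D$ be the functions stored in $O$. They differ from $G,F,D$ in at most $\Delta=2^{O(\log^2\kappa)}$ values. For uniform $sk$ and $r$, set
$$pk=\tilde G(sk),\qquad c=\tilde F_{pk}(r).$$
In the unmodified experiment, each of $G$, $F$ and $D$ is evaluated at a uniform argument. So except with probability $3\Delta/2^\kappa$, the values $pk$ and $c$ are unmodified and $\tilde D(sk,c)=r$. It follows that polynomial-size circuits recover $r$ from $(pk,c)$ with negligible probability.

Encrypt a bit $\beta$ as $(c,v,\langle v,r\rangle\oplus\beta)$, with $v$ uniform in $\{0,1\}^\kappa$. Decryption by $\tilde D$ has negligible error. By the theorem of Goldreich and Levin (1989), predicting $\langle v,r\rangle$ with non-negligible advantage would allow recovery of $r$ with non-negligible probability. So the scheme is secure.

The map $(pk,r)\mapsto(pk,\tilde F_{pk}(r))$ is one-way, because $\tilde F_{pk}=F_{pk}$ for all but $\Delta$ keys. One-way functions yield pseudorandom functions by relativizing constructions (Håstad, Impagliazzo, Levin, and Luby, 1999; Goldreich, Goldwasser, and Micali, 1986). A pseudorandom function family is an efficient class that is not learnable. ■

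The decryption error cannot be removed, and the one-way functions cannot be made injective. Either improvement would give a non-interactive, computationally hiding commitment scheme that is *perfectly binding*, meaning that $\mathrm{Com}(K;r)$ determines $K$. From error-free encryption, one publishes a public key and a ciphertext. From an injective one-way function, one masks each bit with a hard-core bit. The following simple observation then applies.

**Proposition 14** *If non-interactive perfectly binding commitments exist, then some efficient class is PAC learnable but not RRHS-refutable. This holds relative to every oracle.*

**Proof** Commitments imply one-way functions, so there is a pseudorandom function family $f_K:\{0,1\}^\kappa\to\{0,1\}$. For $x=(K,r)$ and $y=(w,v)$, define
$$\mathrm{Eval}(x,y)=[\mathrm{Com}(K;r)=w]\wedge f_K(v),$$
and let Eval be zero on inputs of other lengths.

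By binding, $q_{(w,v)}$ is either identically zero or the indicator of $\{x:\mathrm{Com}(x)=w\}$. So $\mathcal Q$ is learnable from one example with error at most $1/4$: predict 1 exactly when that example is positive and has the same commitment as the challenge.

Now run any learner for $\mathcal P$ with $x=(K,r)$ uniform, on examples $(\mathrm{Com}(K;r),v)$ with $v$ uniform. Replace the commitment by a commitment to zeros, keeping the labels $f_K(v)$. Then replace $f_K$ by a random function. Each step changes the success probability negligibly, and the final probability is at most $1/2$ plus a negligible term. So $\mathcal P$ is not learnable, and by Theorem 3, $\mathcal Q$ is not RRHS-refutable. ■

Relative to $\widehat{O_0}$, the map $(pk,r)\mapsto(pk,F_{pk}(r))$ is a one-way permutation, so the duality principle is false. It becomes true after a negligible fraction of $O_0$ is changed. Theorem 11 shows that it remains false for promise classes relative to $\widehat O$, so Theorem 13 cannot be extended to them.

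The table records which assumptions yield a class that is learnable but not RRHS-refutable.

| Assumption | Promise classes | Efficient classes |
|---|---|---|
| Some efficient class is not learnable | sufficient and necessary | no relativizing proof |
| One-way functions | sufficient | no relativizing proof |
| Public-key encryption with negligible error | sufficient | no relativizing proof |
| Injective one-way functions, or error-free public-key encryption | sufficient | sufficient |

One-way functions together with a suitable derandomization assumption give non-interactive perfectly binding commitments (Barak, Ong, and Vadhan, 2007), so that combination belongs in the last row.
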